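# Penalized Fractional Values in the Knapsack Problem: A Nearly Tight Lower Bound for the Convex Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Fractional Knapsack Problem with Penalties (FKPP), an item may be packed partially, and its profit is then a given function of the packed fraction. For convex profit functions, Malaguti, Monaci, Paronuzzi and Pferschy solve the problem in $O(n^{3/2}W)$ time, where $n$ is the number of items and $W$ is the capacity. We determine how far this bound can be improved when the functions are accessed by evaluation. For every $\delta\in(0,1)$, all sufficiently large $W$ and all $n\ge W^\delta$, every exact algorithm, even a randomized one, needs $nW^{1-\delta}$ evaluations. No complexity assumption is used, and a standard refinement of their algorithm matches the bound up to a factor $O(W^\delta\log n)$. The proof rests on a construction for the ordinary 0-1 Knapsack Problem: at most $W^\delta$ items suffice to give the concave envelope of the value function $W^{1-\delta}$ vertices, out of a possible $W+1$. The construction uses the theorem of Dvir and Liu that Fourier matrices are not rigid.

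**Keywords:** knapsack problem, convex profit functions, dynamic programming, lower bounds, matrix rigidity.

## 1 Introduction

Dynamic programming for knapsack problems examines every capacity value. If an item may be split, it also examines every integer amount of that item. For arbitrary profit functions there is little hope of avoiding this, since any amount may be the only profitable one. Convex functions look more promising. They attain their maxima at extreme points, so one may hope that few amounts matter, particularly when there are far fewer items than capacity units. We show that this hope fails in the worst case.

An instance of the 0-1 Knapsack Problem (KP) consists of an integer capacity $W$ and items $N=\{1,\dots,n\}$, with positive integer weights $w_j\le W$ and positive profits $p_j$. The *Fractional Knapsack Problem with Penalties* (FKPP) of Malaguti, Monaci, Paronuzzi and Pferschy [12] is

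$$z^*=\max\Big\{\sum_{j\in N}F_j(x_j):\ \sum_{j\in N}w_jx_j\le W,\quad 0\le x_j\le1\ \ (j\in N)\Big\},$$

where $F_j(0)=0$, $F_j(1)=p_j$ and $F_j(x)\le p_jx$. We call an instance *convex* if all $F_j$ are convex and non-decreasing.

In [12] the functions have no prescribed form, and an evaluation takes constant time. Accordingly, our algorithms receive $W$, the weights and the profits, and learn about the functions through *queries*. A query returns either $F_j(x)$ or the inverse value $\varphi_j(p)=\min\{x:F_j(x)\ge p\}$, for an item and a real argument chosen by the algorithm. Our lower bounds count only queries.

**Literature review.** Malaguti et al. [12] prove that a convex instance has an optimal solution with at most one split item, and that this item uses an integer amount of capacity. They derive an integer program with $\sum_jw_j$ variables and an $O(n^{3/2}W)$ dynamic program. Both sample every function at all integer amounts. They also give an approximation scheme based on the functions $\varphi_j$. Approximation was studied further by Kovalev [10] and, for a related convex knapsack problem, by Goldberg, Poss and Marmor [7]. We know of no earlier query lower bound for the exact solution of convex FKPP.

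FKPP inherits conditional lower bounds from KP. The Strong Exponential Time Hypothesis excludes time $W^{1-\delta}2^{o(n)}$ [1], but this leaves open a running time such as $O(n+W)$. The reductions in [5, 11] concern $n\approx W$ and depend on the quadratic hardness of $(\min,+)$-convolution. A truly subquadratic algorithm for that problem with polynomially bounded entries has now been announced; see the account in [4].

Our construction is related to parametric optimization, where Carstensen [3] obtained superpolynomially many breakpoints using large coefficients. The closest work concerns the $\tau$-conjecture for Newton polygons of Koiran, Portier, Tavenas and Thomassé [9], which was recently disproved in [15]. The conjecture asserted that a sum of products of sparse polynomials has a Newton polygon with polynomially many vertices. Knapsack solutions of a prescribed weight can be encoded by such a sum, and we claim no novelty for superpolynomial growth in itself. However, the conjecture puts no bound on the exponents, which play the role of weights and profits here. Its failure alone therefore gives no bound in terms of $W$. We need a polygon with a vertex at a $W^{-\delta}$ fraction of *all* capacity values.

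**Paper contribution.** Fix $\delta\in(0,1)$ and let $W$ be sufficiently large in terms of $\delta$.

1. Section 2 shows that each sufficiently sharp vertex of the concave envelope of a KP value function forces a constant expected number of queries for every splittable item added to the instance.

2. Section 3 constructs KP instances with at most $W^\delta$ items, optimal value at most $W^2$, and at least $W^{1-\delta}$ such vertices. This is the main part of the paper.

3. Section 4 deduces that convex FKPP requires $nW^{1-\delta}$ queries whenever $n\ge W^\delta$, and recalls why $O(nW\log n)$ time suffices. Thus, when $n$ is any fixed positive power of $W$, the complexity of the problem with query access is $(nW)^{1\pm o(1)}$.

## 2 Structural results

For a KP instance with integer profits, let

$$T(c)=\max\{p(S):S\subseteq N,\ w(S)\le c\}\qquad(c=0,\dots,W)$$

be its value function. We call $c\in\{1,\dots,W-1\}$ a *corner* if there is an integer $\mu\in[2,W]$ such that

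$$T(c')\le T(c)+\mu(c'-c)-|c'-c|\qquad(c'=0,\dots,W).\tag{1}$$

Every corner gives a vertex of the concave envelope of $T$.

With about $W$ items, many vertices are easy to obtain: take one item of each weight $c>W/2$, with profit $3Wc-c^2$. Our main structural result, proved in Section 3, says that almost as many can be obtained with very few items.

**Theorem 1** *For every $\delta\in(0,1)$ and every sufficiently large integer $W$, there is a KP instance with capacity $W$, integer profits and at most $W^\delta$ items that satisfies $T(W)\le W^2$ and has at least $W^{1-\delta}$ corners.*

The exponent $2$ cannot be replaced by a smaller constant independent of $\delta$. Indeed, a convex lattice polygon of area $A$ has $O(A^{1/3})$ vertices [2], so $W^{1-\delta}$ corners require $T(W)=\Omega(W^{2-3\delta})$.

We now turn corners into queries. A randomized algorithm has *accuracy* $\varepsilon\ge0$ if, on every convex instance, it returns with probability at least $2/3$ a feasible solution of profit at least $(1-\varepsilon)z^*$. We also admit algorithms that instead return a number in $[(1-\varepsilon)z^*,z^*]$ with this probability. Exact algorithms have accuracy $0$.

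**Proposition 1** *Suppose that a KP instance with capacity $W$, $n_0$ items, integer profits and $T(W)\le W^2$ has $v\ge1$ corners. For every $n>n_0$, there is a convex FKPP instance $I_0$ with $n$ items, capacity $W$ and integer profits at most $2W^2$, on which every algorithm of accuracy $\varepsilon\le1/(5W^2)$ makes at least $(n-n_0)(v/3-1)$ queries in expectation.*

**Proof.** Let $c_1,\dots,c_v$ be the corners, with slopes $\mu_1,\dots,\mu_v$ as in (1). For real $c,u\in[0,W]$, define

$$H(c)=\min_i\{T(c_i)+\mu_i(c-c_i)-|c-c_i|\},\qquad G(u)=H(W)-H(W-u).$$

The function $H$ is concave, continuous and strictly increasing. It satisfies $H\ge T$ at the integers, $H(c_i)=T(c_i)$, and $H(W)\le2W^2$. Hence $G$ is convex and strictly increasing, $G(0)=0$, and $G(W)$ is an integer not exceeding $2W^2$.

Instance $I_0$ contains the $n_0$ given items, with $F_j(x)=0$ for $x<1$. It also contains $n-n_0$ *probes*, each with weight $W$, profit $G(W)$ and function $F_j(x)=G(Wx)$. All these functions are convex and non-decreasing, and satisfy $F_j(x)\le p_jx$.

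Consider a feasible solution. Let $S$ be the set of given items that it packs completely, and let $u_j$ be the capacity used by probe $j$. A convex function vanishing at $0$ is superadditive, so the profit is

$$p(S)+\sum_jG(u_j)\le p(S)+G(W-w(S))=p(S)+H(W)-H(w(S))\le H(W).\tag{2}$$

Let $U_i$ be the open interval of length $1$ centred at $W-c_i$. These intervals are disjoint and lie in $(0,W)$. For a probe $j$, obtain $I_{ji}$ from $I_0$ by replacing $G$ with its chord over $U_i$, for that probe only. This is a convex instance with the same weights and profits as $I_0$. The value of the chord at $W-c_i$ is

$$H(W)-\tfrac12\big(H(c_i-\tfrac12)+H(c_i+\tfrac12)\big)\ge H(W)-T(c_i)+\tfrac12.$$

Thus the optimum of $I_{ji}$ is at least $H(W)+\frac12$. Since $W\ge2$, we have $(1-\varepsilon)(H(W)+\frac12)>H(W)$. By (2), no number is a correct answer for both $I_0$ and $I_{ji}$, and every correct solution for $I_{ji}$ has $Wx_j\in U_i$.

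Run the algorithm on $I_0$ and $I_{ji}$ with the same random bits. Let $\mathcal E_{ji}$ be the event that the run on $I_0$ makes a query whose answer differs in $I_{ji}$, or returns a solution with $Wx_j\in U_i$. Outside this event, the two runs have the same output and at least one of them is wrong. Hence $\Pr(\mathcal E_{ji})\ge1/3$.

The answers in $I_0$ and $I_{ji}$ can differ only for $F_j(x)$ with $Wx\in U_i$, or for $\varphi_j(p)$ with $p\in G(U_i)$. Therefore each query accounts for at most one event $\mathcal E_{ji}$, and the output accounts for at most $n-n_0$ of them. Summing over the $(n-n_0)v$ events proves the claim. $\square$

## 3 Knapsack instances with many corners

We first build a multiple-choice model with side equations, and then encode it as a KP instance. Its distinguished solutions correspond to strings $\xi$ of $k$ large digits. The solution for $\xi$ will be optimal when weight is priced at the number $\lambda(\xi)$ represented by $\xi$.

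To keep the number of items small, each class of options may store only a few digits. Its options must nevertheless respond correctly to $\lambda(\xi)$, which depends on all the digits. Lagrange multipliers of the side equations will supply the missing information. Each equation multiplies the final capacity, so we can afford few of them. In particular, we cannot use equations to force different copies of a digit to agree. The copies will agree because every class finds the right digits optimal on its own.

The use of digits with rapidly decreasing influence, whose copies are steered by one parameter, is inspired by the parametric shortest path construction of Mulmuley and Shah [13]. We save equations by means of the following result.

**Theorem 2** (Dvir and Liu [6, Theorems 1.5 and 1.10]) *Let $\Phi_g=(\zeta^{re})_{0\le r,e<g}$, where $\zeta=\exp(2\pi\sqrt{-1}/g)$. There are constants $\gamma_1,\gamma_2>0$ such that, for every $\eta>0$ and all sufficiently large $g$, one can write $\Phi_g=A+L$ over a number field, where $A$ has at most $g^\eta$ nonzero entries in each row and each column, and*

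$$\operatorname{rank}L\le g/\exp\big(\eta^{\gamma_1}(\log g)^{\gamma_2}\big).$$

### 3.1 Settings

Fix an integer $h>11/\delta$ and put $t=4h$. Apply Theorem 2 with $\eta=1/t$. For a sufficiently large multiple $b\ge8h^2$ of $h$, we obtain decompositions

$$\Phi_{2b^i}=A^{(i)}+L^{(i)},\qquad\operatorname{rank}L^{(i)}\le\frac{b^i}{ht}\qquad(i=1,\dots,t-1),\tag{3}$$

where each $A^{(i)}$ has at most $b$ nonzero entries in each row and column. Set $k=b^t$.

Let $\mathbb K$ be a number field containing the entries of all these matrices. After enlarging it, we may assume that its degree is $2s$ with $s\ge h$. Write $\mathbb K=\mathbb Q(\theta)$ and identify $u\in\mathbb Q^s$ with $\sum_{e=0}^{s-1}u_e\theta^e$. As in fast integer multiplication [14], this places the digits in a ring that contains the required roots of unity.

**All objects chosen so far depend only on $\delta$.** The remaining parameter is a large integer $B$. Throughout this section, asymptotic notation refers to $B\to\infty$, and its constants may depend on the fixed objects, including $k$ and $s$.

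Define a $\mathbb Q$-linear map $\nu:\mathbb K\to\mathbb Q$ by $\nu(\theta^e)=B^e$ for $0\le e\le2s-2$ and $\nu(\theta^{2s-1})=0$. Then

$$\nu(uv)=\nu(u)\nu(v)\qquad(u,v\in\mathbb Q^s).\tag{4}$$

The set of *digits* is $\mathcal D=\{0,\dots,B-1\}^s$, and we put $\mathcal D^\pm=\mathcal D-\mathcal D$. Uniqueness of expansions in base $B$ gives

$$1\le|\nu(u)|<B^s\qquad(u\in\mathcal D^\pm,\ u\ne0).\tag{5}$$

For fixed $\alpha\in\mathbb K$ and $u,v\in\mathcal D^\pm$, the coordinates of $\alpha uv$ in the basis $1,\theta,\dots,\theta^{2s-1}$ are $O(B^2)$. They have a common denominator that depends only on $\alpha$. Consequently

$$|\nu(\alpha uv)|=O(B^{2s}),\tag{6}$$

and the same denominator serves for $\nu(\alpha uv)$.

Finally, for $m=0,\dots,k-1$ and $\xi=(\xi_0,\dots,\xi_{k-1})\in\mathcal D^k$, set

$$\beta=B^{s+1},\qquad\sigma_m=\beta^{k-1-m},\qquad\lambda(\xi)=\sum_{l=0}^{k-1}\sigma_l\nu(\xi_l).$$

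Thus $0\le\lambda(\xi)<\beta^k$, and digits with smaller indices are more significant.

### 3.2 A decomposition of the product

The next lemma splits the product of one digit with $\lambda(\xi)$ into five parts: a main term, interactions with a few other digits, a term that multipliers can supply, a term that we will make independent of $\xi$, and a small error.

**Lemma 1** *There are a number $d\le3ks/h$, integer $d\times s$ matrices $V_m$, and sets $E(m)\subseteq\{l:0\le l\le m-k/h\}$ with $|E(m)|\le b^4$, all independent of $B$, such that for all $m\in\{0,\dots,k-1\}$, $u\in\mathbb Q^s$ and $\xi\in\mathcal D^k$,*

$$\sigma_m\nu(u)\lambda(\xi)=\sigma_m^2\nu(u)\nu(\xi_m)+\sum_{l\in E(m)}\kappa_{ml}(u,\xi_l)+\pi(\xi)^\top V_mu+\rho_m(u,\xi)+\tau_m(u,\xi).\tag{7}$$

*Here $\pi(\xi)\in\mathbb Q^d$ does not depend on $m$ or $u$, the forms $\kappa_{ml}$ are bilinear, and $\rho_m,\tau_m$ are linear in $u$. Moreover, for $u,v\in\mathcal D^\pm$:*

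*(a) $|\kappa_{ml}(u,v)|\le O(1/B)\,\sigma_l^2|\nu(v)|$;*

*(b) $|\tau_m(u,\xi)|\le O(1/B)\,\sigma_m^2|\nu(u)|$;*

*(c) $\rho_m(u,\xi)$ depends on $\xi$ only through $\sum_lV_l\xi_l$;*

*(d) $\kappa_{ml}(u,v)$ and $\rho_m(u,\xi)$ are rationals of absolute value $O(\beta^{2k})$, with a common denominator independent of $B$.*

**Proof.** The left side of (7) is the sum over $l$ of the terms $\sigma_m\sigma_l\nu(u)\nu(\xi_l)$. The term $l=m$ is the main term. For $l>m$ we have $\sigma_l\nu(\xi_l)\le\sigma_m/B$, so these terms satisfy (b) and we put them into $\tau_m$. We treat the terms $l<m$ in three steps.

*Step 1: grouping the pairs.* We use a partition into well-separated blocks, as in the fast multipole method [8]. An *$i$-block* is a set of indices $m$ with the same value of $\lfloor m/b^i\rfloor$. A pair $(m,l)$ with $l<m$ has *level* $i$ if $i$ is the largest number in $\{1,\dots,t-1\}$ such that

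$$\lfloor m/b^i\rfloor-\lfloor l/b^i\rfloor\ge2.$$

If there is no such number, the pair is *near*, and then $m-l<2b$.

Whether $(m,l)$ has level $i$ depends only on the $i$-blocks $J\ni m$ and $J'\ni l$. So the pairs of level $i$ form a disjoint union of products $J\times J'$. In each product, $J'$ lies in the $(i+1)$-block containing $J$ or in the preceding one. Hence each $J$ has at most $2b$ partners $J'$.

For a near pair, define $\kappa'_{ml}(u,v)=\sigma_m\sigma_l\nu(u)\nu(v)$. This form satisfies (a), because $\sigma_m|\nu(u)|\le\sigma_l/B$. It also satisfies (d).

*Step 2: treating one product $J\times J'$ of level $i$.* Write $g=2b^i$, and let $\Phi=A+L$ be the decomposition (3) of $\Phi_g=(\zeta^{re})$. Put $m_0=\min J$, $l_0=\min J'$, $\bar m=m-m_0$ and $\bar l=l-l_0$. For $r=0,\dots,g-1$, define the $\mathbb Q$-linear map

$$\psi_r(z)=\sum_{e=0}^{g-2}\sigma_{m_0}\sigma_{l_0}\beta^{-e}\,\nu\big(\zeta^{-re}z/g\big)\qquad(z\in\mathbb K).$$

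Its coefficients $\sigma_{m_0}\sigma_{l_0}\beta^{-e}$ are integers, since they are powers of $\beta$ and the smallest equals $\sigma_{\max J}\,\sigma_{\max J'}$. As $0\le\bar m+\bar l\le g-2$, orthogonality of the roots of unity and (4) give

$$\sigma_m\sigma_l\nu(u)\nu(v)=\sum_r\psi_r\big(\Phi_{r\bar m}\Phi_{r\bar l}\,uv\big).$$

Following the diagonalization argument of [6, Lemma 2.21], substitute

$$\Phi_{r\bar m}\Phi_{r\bar l}=A_{r\bar m}A_{r\bar l}+L_{r\bar m}\Phi_{r\bar l}+A_{r\bar m}L_{r\bar l}.$$

Taking $v=\xi_l$ and summing over $l\in J'$, we find that $\sum_{l\in J'}\sigma_m\sigma_l\nu(u)\nu(\xi_l)$ equals

$$\sum_{l\in J'}\kappa'_{ml}(u,\xi_l)+\sum_r\psi_r\Big(L_{r\bar m}u\sum_{l\in J'}\Phi_{r\bar l}\xi_l\Big)+\sum_r\psi_r\Big(A_{r\bar m}u\sum_{l\in J'}L_{r\bar l}\xi_l\Big),\tag{8}$$

where $\kappa'_{ml}(u,v)=\sum_r\psi_r(A_{r\bar m}A_{r\bar l}\,uv)$. We examine the three sums in turn.

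In the first sum, we keep only those $l$ for which columns $\bar m$ and $\bar l$ of $A$ are both nonzero in some row, since the other forms vanish. For each $m$, this leaves at most $b^2$ indices. We have $m_0\ge l_0+2b^i$ and $l\le l_0+b^i-1$, so $m_0+l_0\ge2l+2$. By (6),

$$|\kappa'_{ml}(u,v)|=O(\sigma_{m_0}\sigma_{l_0}B^{2s})=O(\sigma_l^2\beta^{-2}B^{2s})=O(\sigma_l^2/B^2).$$

The form vanishes for $v=0$, so (5) shows that it satisfies (a).

For the second sum, regard the column space of $L$ over $\mathbb K$ as a vector space over $\mathbb Q$. By (3), its dimension is at most $2sb^i/(ht)$. Fix a basis in which all vectors $(L_{r\bar m}\theta^e)_r$, with $0\le\bar m<b^i$ and $0\le e<s$, have integer coordinates. We give each $i$-block its own group of rows in the matrices $V_m$, one row per basis vector. In the rows of $J$, the vector $V_mu$ holds the coordinates of $(L_{r\bar m}u)_r$ if $m\in J$, and is zero otherwise. Over all blocks and levels, the number of rows is at most

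$$\sum_{i=1}^{t-1}\frac{k}{b^i}\cdot\frac{2sb^i}{ht}\le\frac{2ks}{h}.$$

For fixed $\xi$, the second sum in (8) is a $\mathbb Q$-linear functional of $(L_{r\bar m}u)_r$, and this functional is the same for all $m\in J$. We add its coefficients to the entries of $\pi(\xi)$ in the rows of $J$.

The third sum depends on $\xi$ only through $(\sum_{l\in J'}L_{r\bar l}\xi_l)_r$. The coordinates of this vector are the entries of $\sum_lV_l\xi_l$ in the rows of $J'$. We add the third sum to $\rho_m$, which gives (c). Property (d) for the first and third sums follows from (6), from the accompanying remark on denominators, and from the integrality of the coefficients of $\psi_r$.

Collecting all products and near pairs, we obtain

$$\sum_{l<m}\sigma_m\sigma_l\nu(u)\nu(\xi_l)=\sum_{l\in E'(m)}\kappa'_{ml}(u,\xi_l)+\pi(\xi)^\top V_mu+\rho_m(u,\xi),$$

where $E'(m)\subseteq\{0,\dots,m-1\}$ is independent of $B$ and

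$$|E'(m)|\le2b+(t-1)\cdot2b\cdot b^2\le2tb^3.$$

*Step 3: removing short pairs.* Let $D=k/h$. It remains to eliminate

$$\chi_m(u,\xi)=\sum_{l\in E'(m),\ l>m-D}\kappa'_{ml}(u,\xi_l).$$

Add $s$ new rows for each residue modulo $D$. In the rows for the residue of $m$, let $V_mu$ equal $u$, and let it be zero in the other new rows. The total number of rows is now at most $3ks/h$.

In the rows for the residue of $m$, let $\pi(\xi)$ represent the functional $u\mapsto\sum_{m'\equiv m}\chi_{m'}(u,\xi)$, with congruences taken modulo $D$. The contribution of the new rows to $\pi(\xi)^\top V_mu$ then replaces $\chi_m$, provided that we subtract $\chi_{m'}$ for all $m'\equiv m$ with $m'\ne m$.

If $m'<m$, every index $l$ in $\chi_{m'}$ satisfies $l<m'\le m-D$. These terms, with their minus signs, and the terms with $l\in E'(m)$, $l\le m-D$, define $E(m)$ and the forms $\kappa_{ml}$. Properties (a) and (d) are preserved. Each residue class has $h$ members, so

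$$|E(m)|\le2htb^3=8h^2b^3\le b^4.$$

If $m'>m$, every index $l$ in $\chi_{m'}$ satisfies $l>m'-D\ge m$. By (a) and (5), the corresponding term is $O(\sigma_l^2B^{s-1})=O(\sigma_m^2/B)$, and it vanishes for $u=0$. It therefore satisfies (b), and we put it into $\tau_m$ with its minus sign. $\square$

### 3.3 A multiple-choice model

For $j=0,\dots,k-1$, let $\Gamma_j$ be the smallest set of indices that contains $j$ and contains $E(m)$ whenever it contains $m$. A step from $m$ to an element of $E(m)$ lowers the index by at least $k/h$. So at most $h-1$ consecutive steps are possible, and

$$|\Gamma_j|\le h\,b^{4(h-1)}\le k/h.\tag{9}$$

The model has $k$ classes. Class $j$ has one *option* for every $y\in\mathcal D^{\Gamma_j}$, with *size* and *demand*

$$\omega_j(y)=\sum_{m\in\Gamma_j}\sigma_m\nu(y_m)\in[0,\beta^k),\qquad a_j(y)=\sum_{m\in\Gamma_j}V_my_m\in\mathbb Z^d.$$

A *selection* consists of one option from each class. For a set $Y$ of options, we write $\omega(Y)$ and $a(Y)$ for the totals, and similarly for other attributes. For $\xi\in\mathcal D^k$, let $Y(\xi)$ be the selection that takes from each class $j$ the restriction $\xi^j$ of $\xi$ to $\Gamma_j$.

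**Lemma 2** *There is a positive integer $Q$ such that, for all large $B$, there are a set $X\subseteq\mathcal D^k$ with $|X|=\Omega(B^{ks-2d})$, a vector $a^*$, and integer option costs $q_j(y)$ of absolute value $O(\beta^{2k})$ with the following properties.*

*(i) The selections $Y(\xi)$, $\xi\in X$, have demand $a^*$ and pairwise distinct sizes.*

*(ii) For every $\xi\in X$ and every selection $Y$ with demand $a^*$,*

$$q(Y)-q(Y(\xi))\ge Q\lambda(\xi)\big(\omega(Y)-\omega(Y(\xi))\big)+\big|\omega(Y)-\omega(Y(\xi))\big|.$$

**Proof.** The vectors $\sum_lV_l\xi_l$ and $a(Y(\xi))$ together have $2d$ integer entries, each of absolute value $O(B)$. Hence both are constant on some set $X$ of $\Omega(B^{ks-2d})$ strings. Let $a^*$ be the value of the second vector on $X$.

If $n_m\in\{1,\dots,k\}$ is the number of sets $\Gamma_j$ containing $m$, then

$$\omega(Y(\xi))=\sum_m n_m\nu(\xi_m)\,\beta^{k-1-m}.$$

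For $B\ge k$ we have $0\le n_m\nu(\xi_m)<\beta$. So this is an expansion in base $\beta$, and it determines $\xi$. This proves (i).

By Lemma 1(c), $\rho_m(u,\xi)$ has the same value $\rho_m(u)$ for all $\xi\in X$. Define

$$\tilde q_j(y)=\sum_{m\in\Gamma_j}\Big(\tfrac12\sigma_m^2\nu(y_m)^2+\sum_{l\in E(m)}\kappa_{ml}(y_m,y_l)+\rho_m(y_m)\Big).$$

This is well defined because $E(m)\subseteq\Gamma_j$ for $m\in\Gamma_j$. By Lemma 1(d), there is a fixed positive multiple $Q$ of $4$ such that the costs $q_j=Q\tilde q_j$ are integers of absolute value $O(\beta^{2k})$.

Fix $\xi\in X$ and consider the Lagrangian cost

$$\Lambda_j(y)=\tilde q_j(y)-\lambda(\xi)\omega_j(y)+\pi(\xi)^\top a_j(y).$$

Put $\Delta_m=y_m-\xi_m\in\mathcal D^\pm$. Applying (7) with $u=y_m$ gives

$$\Lambda_j(y)=\sum_{m\in\Gamma_j}\Big(\tfrac12\sigma_m^2\nu(y_m)^2-\sigma_m^2\nu(y_m)\nu(\xi_m)+\sum_{l\in E(m)}\kappa_{ml}(y_m,\Delta_l)-\tau_m(y_m,\xi)\Big).$$

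Subtracting the same expression for $y=\xi^j$, we get

$$\Lambda_j(y)-\Lambda_j(\xi^j)=\sum_{m\in\Gamma_j}\Big(\tfrac12\sigma_m^2\nu(\Delta_m)^2+\sum_{l\in E(m)}\kappa_{ml}(y_m,\Delta_l)-\tau_m(\Delta_m,\xi)\Big).$$

By Lemma 1(a) and (b), the $\kappa$ and $\tau$ terms have total absolute value at most $O(1/B)\sum_{m\in\Gamma_j}\sigma_m^2|\nu(\Delta_m)|$. Each $\nu(\Delta_m)$ is an integer, so $\nu(\Delta_m)^2\ge|\nu(\Delta_m)|$. Since $\sigma_m\ge1$, it follows for large $B$ that

$$\Lambda_j(y)-\Lambda_j(\xi^j)\ge\tfrac14\sum_{m\in\Gamma_j}\sigma_m^2|\nu(\Delta_m)|\ge\tfrac14\big|\omega_j(y)-\omega_j(\xi^j)\big|.$$

Sum this inequality over the options of $Y$. The terms containing $\pi(\xi)$ cancel, because $Y$ and $Y(\xi)$ have the same demand. Multiplying by $Q\ge4$ and using the triangle inequality proves (ii). $\square$

### 3.4 Reduction to KP

We now aggregate the class constraints and the demand equations into the leading digits of a single weight.

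**Proof of Theorem 1.** Choose a fixed positive integer $\alpha$ such that all entries of all $a_j(y)$ have absolute value at most $\alpha B$, and put $R=2k\alpha B+1$. The *code* of option $y$ of class $j$ is the integer whose digits in base $R$, starting with the most significant, are

$$1,\qquad\text{the $k$ entries of the unit vector of class $j$},\qquad\text{the $d$ entries of }a_j(y)+\alpha B\mathbf 1.$$

Let $K$ be the integer whose digits are $k$, then $k$ ones, then the entries of $a^*+k\alpha B\mathbf 1$. We have $kR^{k+d}\le K<(k+1)R^{k+d}$. A set of total code at most $K$ therefore contains at most $k$ options, and adding their codes produces no carries. Consequently, a set has total code $K$ exactly when it is a selection with demand $a^*$.

Given a large $W$, take the largest $B$ for which $(K+1)(k\beta^k+K+1)\le W$. We have $K=\Theta(B^{k+d})$ and $k+d\le4ks/h$, so $K=O(\beta^k)$. Thus

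$$W=\Theta(K\beta^k)=\Theta(B^{ks+2k+d}),\qquad ks\le ks+2k+d\le ks(1+5/h).\tag{10}$$

Put $C=\lfloor W/(K+1)\rfloor+1$. Then $C=\Theta(\beta^k)$ and $C\ge k\beta^k+K+2$. Since $W\ge(C-1)(K+1)$, we obtain

$$CK+k\beta^k<W<C(K+1).\tag{11}$$

Let $q_{\max}$ be the largest absolute cost of an option, and set

$$\mu=Q\beta^k+2,\qquad M=5\mu C+2kq_{\max}.$$

Each option becomes a KP item with

$$w=C\cdot\mathrm{code}+\omega,\qquad p=M\cdot\mathrm{code}+\mu\,\omega-q.$$

These are positive integers, and $w<2CR^{k+d}\le W$. By (11), every feasible set $S$ has total code at most $K$. Hence $|S|\le k$ and $0\le\omega(S)<C$.

For $\xi\in X$, put $c_\xi=w(Y(\xi))$ and $\mu_\xi=\mu-Q\lambda(\xi)\in[2,\mu]$. By (11) and Lemma 2(i), the $c_\xi$ are distinct elements of $\{1,\dots,W-1\}$. We claim that every feasible set $S$ satisfies

$$p(S)-p(Y(\xi))\le\mu_\xi\big(w(S)-c_\xi\big)-\big|w(S)-c_\xi\big|.\tag{12}$$

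If $S$ has code $K$, then $w(S)-c_\xi=\omega(S)-\omega(Y(\xi))$, and (12) follows from Lemma 2(ii). Otherwise $S$ has code $K-e$ with $e\ge1$. The left side of (12) is then at most

$$-Me+\mu C+2kq_{\max}\le-4\mu Ce.$$

Since $|w(S)-c_\xi|\le2Ce$, the right side is at least $-2(\mu+1)Ce\ge-4\mu Ce$. This proves the claim.

The right side of (12) increases with $w(S)$. Therefore $T(c_\xi)=p(Y(\xi))$, and (1) holds at $c_\xi$ with slope $\mu_\xi$. As $K\to\infty$, relation (10) gives

$$\mu=O(\beta^k)=o(W),\qquad T(W)=O(MK)=O(K\beta^{2k})=o(W^2).$$

So for large $W$ every $c_\xi$ is a corner, and $T(W)\le W^2$.

It remains to count. By (9) and (10), the number of items is at most $kB^{ks/h}=O(W^{1/h})$. The number of corners is at least

$$|X|=\Omega\big(B^{ks(1-6/h)}\big)=\Omega\big(W^{1-11/h}\big),$$

where we used $(1-11/h)(1+5/h)\le1-6/h$. Since $11/h<\delta$, the theorem follows. $\square$

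## 4 Algorithms for the convex case

### 4.1 The lower bound

**Theorem 3** *Let $\delta\in(0,1)$, let $W$ be sufficiently large in terms of $\delta$, and let $n\ge W^\delta$. There is a convex FKPP instance with $n$ items, capacity $W$ and integer profits at most $2W^2$, on which every algorithm of accuracy $\varepsilon\le1/(5W^2)$ makes at least $nW^{1-\delta}$ queries in expectation. In particular, this holds for every exact algorithm.*

**Proof.** Theorem 1, applied with $\delta/2$, gives a KP instance with $n_0\le W^{\delta/2}\le n/2$ items and at least $W^{1-\delta/2}$ corners. By Proposition 1, the expected number of queries is at least

$$\frac n2\Big(\frac{W^{1-\delta/2}}3-1\Big),$$

which exceeds $nW^{1-\delta}$ for large $W$. $\square$

The hard instance does not depend on the algorithm. Thus no branching rule, bounding procedure or reduction test based on these queries can avoid the cost. Since the profits are small, the bound also applies to approximation schemes.

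**Corollary 1** *Let $\delta\in(0,1/2)$, let $\varepsilon>0$ be sufficiently small in terms of $\delta$, and let $n\ge\varepsilon^{-\delta}$. Every algorithm of accuracy $\varepsilon$ makes at least $n\varepsilon^{-1/2+\delta}$ queries in expectation on some convex instance with $n$ items and capacity at most $\varepsilon^{-1/2}$.*

**Proof.** Apply Theorem 3 with $W=\lfloor(5\varepsilon)^{-1/2}\rfloor$. Then $n\ge W^\delta$, and $W^{1-\delta}\ge\varepsilon^{-1/2+\delta}$ for small $\varepsilon$. $\square$

### 4.2 A matching Dynamic Programming algorithm

The algorithm of [12] shares work among the $n$ candidates for the split item by dividing them into about $\sqrt n$ groups. Dividing them recursively is a standard refinement. We include it only to show that Theorem 3 is nearly tight.

**Proposition 2** *Convex FKPP can be solved in $O(nW\log n)$ time with $O(nW)$ evaluations, for $n\ge2$.*

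**Proof.** Let $T_{N'}$ be the KP value function of the items outside $N'$. By [12, Theorem 1 and Lemma 1], some optimal solution splits at most one item and gives it an integer amount of capacity. Hence

$$z^*=\max_{j\in N}\ \max_{c=0,\dots,w_j}\big\{T_{\{j\}}(W-c)+F_j(c/w_j)\big\}.$$

Start from $T_N=0$. Given $T_{N'}$ with $|N'|>1$, divide $N'$ into two halves. The table for either half is obtained from $T_{N'}$ by inserting the items of the other half, at cost $O(W)$ per item. The recursion has $O(\log n)$ levels, each costing $O(nW)$, and its leaves are the tables $T_{\{j\}}$. Once the best pair $(j,c)$ is known, one further KP computation recovers a solution. $\square$

**Corollary 2** *Fix $a>0$ and let $n=\lceil W^a\rceil$. With constant-time queries and arithmetic, the worst-case time needed to solve convex FKPP exactly is $(nW)^{1\pm o(1)}$ as $W\to\infty$, for both deterministic and randomized algorithms.*

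**Proof.** Theorem 3 applies for every $\delta<\min\{a,1\}$, and Proposition 2 gives the upper bound. $\square$

## 5 Conclusions

When $n$ and $W$ are polynomially related and the profit functions are accessed by queries, the $O(n^{3/2}W)$ bound for convex FKPP can be improved by a factor $n^{1/2-o(1)}$, and by no more than $n^{1/2+o(1)}$. Sampling every function at every integer amount is then nearly optimal in the worst case, even if $n$ is an arbitrarily small power of $W$. The reason lies in KP itself: very few items can put a vertex of the concave envelope at $W^{1-\delta}$ capacity values.

The result has two limitations. The threshold on $W$ given by our proof is very large, so the construction says nothing about benchmark instances. Also, the lower bound does not apply to linear or quadratic penalties specified by their coefficients. It remains open how many corners are possible when the number of items is polylogarithmic in $W$.
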